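# Stochastic Approximation, the Price of Repulsive Sets and Supermodular Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Robbins–Monro algorithm with step size $1/n$ to which a controller adds an adapted perturbation. Left alone, the algorithm avoids the normally hyperbolic repulsive sets of its mean vector field. We ask how much control is needed to make it converge to one of them. For every such set of a $C^1$ vector field, the critical budget for the first $n$ steps has order $\sqrt{n\log\log n}$. We find the exact constant for hyperbolic equilibria and periodic orbits with one unstable direction, and for a class of equilibria of cooperative systems with any number of unstable directions. As an application, the convergence theorem for *stochastic fictitious play* in *strictly supermodular games* survives the alteration of $o(\sqrt{n\log\log n})$ of the first $n$ rounds. In some of these games, one player who deviates in $O(\sqrt{n\log\log n})$ rounds can make play cycle forever with positive probability.

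**MSC2020 Subject classification:** 62L20, 60F15, 37C65, 37D10, 91A26.

## 1 Introduction

Let $F$ be a vector field on $\mathbb R^d$. On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_n)_n,\mathbb P)$, consider adapted sequences related by

$$x_{n+1}-x_n=\frac1{n+1}\big(F(x_n)+U_{n+1}+r_{n+1}\big).\tag{1}$$

Here $(U_n)_n$ is a noise and $(r_n)_n$ is a control, whose size is measured by a fixed norm $\|\cdot\|$. The control $r_{n+1}$ may depend on the past and on $U_{n+1}$. The following is assumed throughout.

**Hypothesis 1.1**

- (i) $F$ is $C^1$, and Lipschitz for $\|\cdot\|$ with constant $L>0$.
- (ii) $\mathbb E(U_{n+1}\mid\mathcal F_n)=0$, and $\mathbb E(\|U_{n+1}\|^{2q}\mid\mathcal F_n)$ is bounded by a constant for some $q>1$.
- (iii) $\mathbb E(U_{n+1}U_{n+1}^T\mid\mathcal F_n)=Q(x_n)$, where $Q$ is continuous and $\Lambda^-I\le Q\le\Lambda^+I$ for constants $0<\Lambda^-\le\Lambda^+$.

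Without control, the limit set of a bounded trajectory is internally chain transitive for the equation $\dot x=F(x)$ [Benaïm and Hirsch, 1996]. The noise excludes some of these sets: linearly unstable equilibria [Pemantle, 1990], linearly unstable periodic orbits [Benaïm and Hirsch, 1995], and normally hyperbolic repulsive sets [Benaïm, 1999]. Benaïm and Faure [2012] proved the last result with only $C^1$ regularity. They deduced that stochastic fictitious play in a strictly supermodular game approaches an ordered arc of equilibria that are not linearly unstable, settling a conjecture of Hofbauer and Sandholm [2002].

Suppose now that someone alters the actions played in a few rounds. *How many of the first $n$ rounds must be altered for play to converge to a repulsive set after all?*

The closest results that we know are the avoidance theorems with a remainder term of Brandière and Duflo [1996] and Raimond and Tarrès [2023, Theorems 2.2.4 and 2.3.1]. They assume $\sum\|r_n\|^2<\infty$. The continuous time condition (2.6) of the latter paper reads here $\sum_{m>n}\|r_m\|/m=o(n^{-1/2})$. These works allow more general steps and noises than we do, but either condition forces $\sum_{m\le n}\|r_m\|=o(\sqrt n)$. The order $\sqrt n$ is also the threshold for biasing the outcome of $n$ coin tosses by online interventions [Lichtenstein et al., 1989].

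For our question the right scale is larger. Define the *cost* of the control by

$$\kappa=\limsup_{n\to\infty}\frac{\|r_1\|+\dots+\|r_n\|}{\sqrt{2n\log\log n}} .$$

Section 3 contains the main results. Convergence to a normally hyperbolic repulsive set forces $\kappa\ge\kappa_0$, where $\kappa_0>0$ does not depend on the set, and it can always be achieved at finite cost. For a minimal set that attracts within a repelling hypersurface, the exact threshold is given by a variational formula. At a hyperbolic equilibrium with one unstable eigenvalue $\lambda$, it equals

$$\sigma\,\chi(\lambda),\qquad\text{where}\quad\chi(\lambda)=\sqrt{\frac{1+2\lambda}{2+2\lambda}}\tag{2}$$

and $\sigma^2$ is the variance of the noise along the normalized left eigenvector. Below this cost, convergence has probability zero for every control. Above it, some control achieves convergence with probability one.

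Section 4 treats cooperative systems, where (2) extends to certain equilibria with several unstable directions. Section 5 treats games.

The proofs are guided by the law of Strassen [1964], according to which the noise follows, at exceptional times, any rescaled path of energy at most one. The worst such path first exhausts the controller's savings, and then creates a displacement that grows faster than the budget.

## 2 Background, Notation and Hypotheses

We write $\Phi$ for the flow of $F$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_*$ for the norm dual to $\|\cdot\|$, and $Q_x(\ell)=\langle Q(x)\ell,\ell\rangle$. The letter $C$ denotes deterministic constants that may change from line to line. The notation $x_n\to\Gamma$ means $\operatorname{dist}(x_n,\Gamma)\to0$. Choices of nearest points and of maximizers are taken Borel.

A *rule* specifies each $r_{n+1}$ as a measurable function of $x_0,\dots,x_n$ and $U_1,\dots,U_{n+1}$.

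**Definition 2.1** Let $\Gamma$ be a nonempty compact invariant set. A number $c$ *suffices* for $\Gamma$ if there is a rule such that every process (1) following it satisfies $x_n\to\Gamma$ and $\kappa\le c$ almost surely. We say that $\Gamma$ *has price* $c^*$ if every $c>c^*$ suffices and, for every process (1), $\kappa\ge c^*$ almost surely on $\{x_n\to\Gamma\}$.

### 2.1 Repulsive sets

Let $\Gamma$ be a compact invariant subset of a $C^1$ submanifold $S$ of positive codimension. Assume that $S$ is locally invariant, that is, $\Phi_t(z)\in S$ for all $z\in S$ near $\Gamma$ and all $t$ in a fixed interval around $0$.

**Definition 2.2** $\Gamma$ is a *normally hyperbolic repulsive set* if there are a continuous $D\Phi$-invariant splitting $\mathbb R^d=T_yS\oplus E^u_y$ over $\Gamma$ and constants $C,\mu>0$ such that
$$|D\Phi_t(y)v|\ge C^{-1}e^{\mu t}|v|\qquad(y\in\Gamma,\ v\in E^u_y,\ t\ge0).$$
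It *attracts within $S$* if it has a neighborhood in $S$ whose forward orbits stay in $S$ and converge to $\Gamma$ uniformly.

A linearly unstable equilibrium is normally hyperbolic repulsive, with $S$ a local center-stable manifold. So is a hyperbolic unstable periodic orbit, with $S$ its local stable manifold. In the hyperbolic cases, $\Gamma$ attracts within $S$.

Let $\mathcal N$ be the set of pairs $(y,\ell)$ with $y\in\Gamma$, $\ell\ne0$ and $\ell\perp T_yS$. The formulas

$$y_s=\Phi_s(y),\qquad \ell_s=e^{-s}\big(D\Phi_s(y)^T\big)^{-1}\ell$$

define a flow on $\mathcal N$. Since $\ell_s$ annihilates $T_{y_s}S$, its norm is comparable to that of its restriction to $E^u_{y_s}$. Together with the Lipschitz bound, this gives

$$e^{-(1+L)s}\|\ell\|_*\le\|\ell_s\|_*\le Ce^{-(1+\mu)s}\|\ell\|_*\qquad(s\ge0).\tag{3}$$

### 2.2 The process on geometric blocks

Fix $h>0$. For large integers $k$, set

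$$n_k=\lceil e^{kh}\rceil,\qquad X_k=x_{n_k},\qquad\mathcal G_k=\mathcal F_{n_k},\qquad b_k=\sqrt{2e^{kh}\log k}.$$

Thus $b_k\sim\sqrt{2n_k\log\log n_k}$. The $k$-th *block* is $I_k=\{n_k+1,\dots,n_{k+1}\}$. Put $R_k=\sum_{m\in I_k}\|r_m\|$, and $s_m=\min(h,\log m-kh)$ for $m\in I_k$. Finally, let

$$G_s(x)=e^{h-s}D\Phi_{h-s}(\Phi_s(x)),\qquad K(x)=\int_0^hG_s(x)\,Q(\Phi_s(x))\,G_s(x)^Te^s\,ds .$$

For $(y,\ell)\in\mathcal N$, the chain rule gives

$$G_s(y)^T\ell_h=\ell_s,\qquad|K(y)^{1/2}\ell_h|^2=\int_0^hQ_{y_s}(\ell_s)e^s\,ds.\tag{4}$$

**Lemma 2.3** *There are $\mathcal G_{k+1}$-measurable vectors $\eta_k$ with the following properties.*

*(i) For each $J$, almost surely $\limsup_k\sum_{j=k}^{k+J}|\eta_j|^2\le1$.*

*(ii) Let $\varepsilon>0$. For $k$ larger than a deterministic constant, and all $\mathcal G_k$-measurable $v$ and $t$ with $|v|=1$ and $0\le t\le1$,*
$$\mathbb P(\langle v,\eta_k\rangle\ge t\mid\mathcal G_k)\ge k^{-t^2-\varepsilon}.$$

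*(iii) Almost surely, for every $R$, the following holds as $k\to\infty$ along the indices with $|X_k|\le R$ and $R_k\le Rb_k$. We have $\max_{m\in I_k}|x_m-\Phi_{s_m}(X_k)|\to0$, and*

$$e^{(k+1)h}\big(X_{k+1}-\Phi_h(X_k)\big)=b_kK(X_k)^{1/2}\eta_k+\sum_{m\in I_k}G_{s_m}(X_k)r_m+o(b_k).\tag{5}$$

We prove this lemma in the appendix.

## 3 The price of normally hyperbolic repulsive sets

Unless stated otherwise, $\Gamma\subset S$ is a normally hyperbolic repulsive set.

A *weight* is a nonzero nondecreasing function $u:\mathbb R\to\mathbb R_+$ that vanishes near $-\infty$ and is constant near $+\infty$. For a weight $u$ and $(y,\ell)\in\mathcal N$, let $\varphi(s)=\sup_{t\ge s}u(t)\|\ell_t\|_*$, and set

$$\mathcal A=\Big(\int_{\mathbb R}u(s)^2\,Q_{y_s}(\ell_s)\,e^s\,ds\Big)^{1/2},\qquad\mathcal B=\frac12\int_{\mathbb R}\varphi(s)\,e^{s/2}\,ds .$$

These two numbers will measure the effect of the noise and of a unit budget, respectively. Define

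$$\kappa^*(y,\ell)=\sup_u\frac{\mathcal A}{\mathcal B},\qquad\kappa^*(y)=\sup_{\ell:\,(y,\ell)\in\mathcal N}\kappa^*(y,\ell).\tag{6}$$

We also set

$$\sigma_\Gamma^2=\max_{y\in\Gamma,\ \|\ell\|_*=1}Q_y(\ell),\qquad\sigma_0^2=\inf_{x\in\mathbb R^d,\ \|\ell\|_*=1}Q_x(\ell),\qquad\kappa_0=\frac{\sigma_0}{2\sqrt{1+2L}}>0 .$$

**Lemma 3.1**

*(i) The function $\kappa^*$ is lower semicontinuous on $\Gamma$ and constant along orbits. Hence it is constant on each minimal set.*

*(ii) $\kappa_0\le\kappa^*\le\sigma_\Gamma$.*

*(iii) If $\Gamma=\{p\}$ and $(p,\ell)\in\mathcal N$ satisfies $DF(p)^T\ell=\lambda\ell$, then $\kappa^*(p,\ell)=\chi(\lambda)\sqrt{Q_p(\ell)}/\|\ell\|_*$.*

**Proof.** (i) For fixed $u$, both $\mathcal A$ and $\mathcal B$ are continuous on $\mathcal N$, by (3) and dominated convergence. The normal spaces vary continuously, so $\kappa^*$ is lower semicontinuous. Replacing $(y,\ell,u)$ by $(y_t,\ell_t,u(\cdot+t))$ multiplies both $\mathcal A$ and $\mathcal B$ by $e^{-t/2}$.

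(ii) By (3), the function $e^s\|\ell_s\|_*$ attains its maximum on $\mathbb R_+$. Moving along the orbit and rescaling $\ell$, we may assume that the maximum equals $1$ and is attained at $0$. For $u=\mathbf 1_{\mathbb R_+}$ we then have $\varphi(s)\le\min(1,e^{-s})$, so $\mathcal B\le2$. Also $\mathcal A^2\ge\sigma_0^2/(1+2L)$ by (3). This gives the lower bound.

For any weight, let $H(s)=\frac12\int_{-\infty}^s\varphi(t)e^{t/2}dt$. As $\varphi$ is nonincreasing, $\varphi(s)e^{s/2}\le H(s)$. Therefore

$$\mathcal A^2\le\sigma_\Gamma^2\int\varphi^2e^s\,ds=2\sigma_\Gamma^2\int\varphi\, e^{s/2}\,dH\le\sigma_\Gamma^2\mathcal B^2 .$$

(iii) Assume $\|\ell\|_*=1$. Here $\ell_s=e^{-(1+\lambda)s}\ell$, so $e^{(1+\lambda)s}\varphi(s)$ is nondecreasing. This yields the second bound $\varphi(s)e^{s/2}\le(1+2\lambda)(\mathcal B-H(s))$. Hence

$$\mathcal A^2\le2Q_p(\ell)\int_0^{\mathcal B}\min\big(z,(1+2\lambda)(\mathcal B-z)\big)\,dz=Q_p(\ell)\chi(\lambda)^2\mathcal B^2 .$$

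The weights $u(s)=\mathbf 1_{s\ge-T}\min(1,e^{(1+\lambda)s})$ give equality in the limit $T\to\infty$. ∎

The inequality in (iii) is a reverse Hölder inequality for quasi-monotone functions, of the kind studied by Bergh et al. [1994].

**Theorem 3.2** *For every process (1), almost surely on $\{x_n\to\Gamma\}$,*
$$\kappa\ \ge\ \min_\Gamma\kappa^*\ \ge\ \kappa_0 .$$

**Theorem 3.3**

*(i) If $S$ has codimension one and $\Gamma$ attracts within $S$, then every $c>\sup_\Gamma\kappa^*$ suffices for $\Gamma$.*

*(ii) Let $\Gamma$ be any nonempty compact invariant set. Let $\lambda\in(0,L]$ satisfy $\|D\Phi_s(y)\|\le e^{\lambda s}$ for all $y\in\Gamma$ and $s\ge0$, which always holds for $\lambda=L$. Then every $c>\sigma_\Gamma\chi(\lambda)$ suffices for $\Gamma$.*

With $r=0$, Theorem 3.2 is the avoidance theorem of Benaïm and Faure [2012, Proposition 3.12]. Combining the two theorems with Lemma 3.1 gives the exact threshold.

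**Corollary 3.4** *Suppose that $S$ has codimension one and that $\Gamma$ is minimal and attracts within $S$. Then the price of $\Gamma$ is the constant value of $\kappa^*$.*

*This covers hyperbolic periodic orbits with one unstable multiplier. It also shows that a hyperbolic equilibrium $p$ with one unstable eigenvalue $\lambda$, and corresponding left eigenvector $\ell$, has price*
$$\frac{\sqrt{Q_p(\ell)}}{\|\ell\|_*}\sqrt{\frac{1+2\lambda}{2+2\lambda}} .$$

Both proofs follow the displacement from $S$. Let $\pi(x)$ be a Euclidean nearest point to $x$ in a fixed compact neighborhood of $\Gamma$ in $S$, and set

$$Z_k=e^{kh}\big(X_k-\pi(X_k)\big).$$

When $X_k$ is near $\Gamma$, the vector $Z_k$ is normal to $S$ at $\pi(X_k)$.

**Lemma 3.5** *Given $h$ and $R$, there are a constant $C$ and a function $\omega$, with $\omega(\delta)\to0$ as $\delta\to0$, such that the following holds almost surely for each small $\delta>0$ and all large $k$. If $(y,\ell)\in\mathcal N$, $|X_k-y|\le\delta$ and $R_k\le Rb_k$, then*

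$$|Z_{k+1}|+e^{kh}\big|\pi(X_{k+1})-\Phi_h(\pi(X_k))\big|\le C(|Z_k|+b_k),\tag{7}$$

*and, up to an error of at most $\omega(\delta)|\ell|(|Z_k|+b_k)$,*

$$\langle\ell_h,Z_{k+1}\rangle=\langle\ell,Z_k\rangle+b_k\langle K(y)^{1/2}\ell_h,\eta_k\rangle+\sum_{m\in I_k}\langle\ell_{s_m},r_m\rangle .\tag{8}$$

**Proof.** The point $z=\Phi_h(\pi(X_k))$ lies in $S$. By (5), Lemma 2.3(i) and uniform continuity of $D\Phi$ and $K$ near $\Gamma$,

$$e^{(k+1)h}(X_{k+1}-z)=G_0(y)Z_k+b_kK(y)^{1/2}\eta_k+\sum_{m\in I_k}G_{s_m}(y)r_m$$

up to an error $\omega(\delta)(|Z_k|+b_k)$. Since $|X_{k+1}-\pi(X_{k+1})|\le|X_{k+1}-z|$, this proves (7).

The vector $\pi(X_{k+1})-z$ is a chord of $S$ whose ends are within $C\delta$ of $y_h$. Because $S$ is $C^1$, its component normal to $T_{y_h}S$ is a fraction of its length that tends to $0$ with $\delta$, uniformly in $y$. Pairing the last display with $\ell_h$ and using (4) gives (8), after enlarging $\omega$. ∎

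### 3.1 Non convergence: proof of Theorem 3.2

Fix $0<c<\min_\Gamma\kappa^*$ and let $\Omega_c=\{x_n\to\Gamma,\ \kappa<c\}$. We must show that $\mathbb P(\Omega_c)=0$.

Let $Y_k$ be a point of $\Gamma$ nearest to $X_k$. On $\Omega_c$ we have

$$\sum_{m\le n_k}\|r_m\|\le cb_k\quad\text{for large }k,\tag{9}$$

and, almost surely, $X_{k+j}-\Phi_{jh}(Y_k)\to0$ for each $j$. So (8) applies along the orbit of $Y_k$ over any fixed number of blocks, with error $o(|Z_k|+b_k)$ for bounded $\ell$.

*Step 1: the displacement is of order $b_k$.* By (3), choose $J_0$ with $|\ell_{J_0h}|\le\frac16e^{-J_0h}|\ell|$ on $\mathcal N$. On $\Omega_c$, for large $k$, there is a unit vector $\ell$ normal at $Y_k$ with $\langle\ell,Z_k\rangle\ge|Z_k|/2$. Adding (8) over $J_0$ blocks gives

$$\tfrac16e^{-J_0h}|Z_{k+J_0}|\ge\tfrac13|Z_k|-Cb_k .$$

Thus $z_k=e^{-kh}|Z_k|$ satisfies $z_k\le\frac12z_{k+J_0}+3Cb_ke^{-kh}$. The sequence $z_k$ is bounded and $b_ke^{-kh}$ is eventually decreasing. By iteration, almost surely on $\Omega_c$,

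$$|Z_k|\le C_hb_k\quad\text{for large }k,\tag{10}$$

where $C_h$ is a deterministic constant depending on $h$ and $c$.

*Step 2: choice of weights.* Each $y\in\Gamma$ admits $\ell$ and $u$ with $\mathcal A>c\mathcal B$. The inequality persists near $y$ if $\ell$ is extended to a continuous normal field. Take a finite subcover of $\Gamma$, and shift time by a common amount as in the proof of Lemma 3.1(i). We obtain a Borel map $y\mapsto(\ell,u)$ on $\Gamma$ and a number $\delta_0>0$ such that:

- $\mathcal A-c\mathcal B\ge\delta_0$;
- $\ell$ is bounded;
- $u$ ranges over finitely many weights, all vanishing on $(-\infty,0]$.

Write

$$u_j=u(jh),\qquad\alpha_j^2=\int_{jh}^{(j+1)h}Q_{y_s}(\ell_s)e^s\,ds,\qquad\widetilde{\mathcal A}^2=\sum_{0\le j<J}u_j^2\alpha_j^2 .$$

By (3) and monotonicity of $u$, we have $0\le\mathcal A^2-\widetilde{\mathcal A}^2\le C(h+e^{-Jh})$. Fix $\varepsilon$ and $h$ small, and then $J$ large, so that for every $y\in\Gamma$,

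$$(1-\varepsilon)\widetilde{\mathcal A}\ \ge\ ce^{h/2}\mathcal B+C_h\,u(\infty)\,|\ell_{Jh}|\,e^{Jh/2}+\delta_0/2.\tag{11}$$

*Step 3: a pathwise inequality.* Given $k$, take $y=Y_k$ and the associated pair $(\ell,u)$. Let $\zeta_j=\langle\ell_{jh},Z_{k+j}\rangle$. Let $v_j$ be the unit vector in the direction of
$$\operatorname{sgn}(\zeta_j)\,K(y_{jh})^{1/2}\ell_{(j+1)h},$$
where $\operatorname{sgn}0=1$. It is defined on all of $\Omega$ and is $\mathcal G_{k+j}$-measurable. By (4), (8) and (10), almost surely on $\Omega_c$,

$$|\zeta_{j+1}|-|\zeta_j|\ \ge\ b_k\alpha_j\langle v_j,\eta_{k+j}\rangle-\sum_{m\in I_{k+j}}\|\ell_{jh+s_m}\|_*\|r_m\|-o(b_k)\qquad(0\le j<J).$$

Multiply by $u_j$ and sum over $j$. Since $u$ is nondecreasing, the resulting left side is at most $u(\infty)|\zeta_J|$. The control terms contribute at most $\sum_j\varphi(jh)R_{k+j}$. As $\varphi$ is nonincreasing, summation by parts and (9) bound this sum by

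$$c\Big(\varphi(0)b_{k+1}+\sum_{1\le j<J}\varphi(jh)(b_{k+j+1}-b_{k+j})\Big)\le\big(ce^{h/2}\mathcal B+o(1)\big)b_k .$$

Using (10) to bound $\zeta_J$, we obtain, almost surely on $\Omega_c$,

$$\sum_{j<J}u_j\alpha_j\langle v_j,\eta_{k+j}\rangle\le ce^{h/2}\mathcal B+C_h\,u(\infty)\,|\ell_{Jh}|\,e^{Jh/2}+o(1).\tag{12}$$

*Step 4: the noise violates (12).* The numbers $t_j=(1-\varepsilon)u_j\alpha_j/\widetilde{\mathcal A}$ are $\mathcal G_k$-measurable. Let $E_k\in\mathcal G_{k+J}$ be the event that $\langle v_j,\eta_{k+j}\rangle\ge t_j$ for all $j<J$. Apply Lemma 2.3(ii) successively to the $J$ blocks, with $\varepsilon/J$ in place of $\varepsilon$. For large $k$,

$$\mathbb P(E_k\mid\mathcal G_k)\ge(k+J)^{-(1-\varepsilon)^2-\varepsilon}\ge\frac1{k+J}.$$

By Lévy's conditional Borel–Cantelli lemma along the multiples of $J$, almost surely $E_k$ occurs infinitely often. On $E_k$, the left side of (12) is at least $(1-\varepsilon)\widetilde{\mathcal A}$. In view of (11), this forces $\mathbb P(\Omega_c)=0$. ∎

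### 3.2 Convergence: proof of Theorem 3.3

The controller pushes the process back toward $S$, as in the method of Ott et al. [1990]. To meet the budget, it treats the displacement as a debt. It repays as much as it can, but only in blocks where waiting would make repayment dearer. We give the proof of (i), and then the changes needed for (ii).

Set $\bar\rho=e^{(1+L)h}$ and $\iota=e^{h/2}-1$. Choose $h$, $c'$ and $\varepsilon\in(0,1)$ such that

$$\bar\rho\,\sup_\Gamma\kappa^*<c',\qquad(1+\varepsilon)c'<c .$$

For $y\in\Gamma$, let $\nu=\nu(y)$ be the normal vector, unique up to sign, with $\sup_{s\ge0}\|\nu_s\|_*=1$. Define

$$\rho(y)=\Big(\sup_{s\ge h}\|\nu_s\|_*\Big)^{-1},\qquad\sigma(y)^2=\rho(y)^2\int_0^hQ_{y_s}(\nu_s)e^s\,ds .$$

By (3), the maps $\pm\nu$, $\rho$ and $\sigma$ are continuous, and $1\le\rho\le\bar\rho$. Moreover $\nu(y_h)=\pm\rho(y)\nu(y)_h$.

**Lemma 3.6** *There is a constant $C_1>0$ such that, for every $J$, some $\delta'>0$ has the following property. Let $j<J$. Let $Y_0,\dots,Y_j\in\Gamma$ and $\psi_0,\dots,\psi_j>0$ satisfy*
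$$|Y_k-\Phi_h(Y_{k-1})|\le\delta',\qquad1\le e^{h/2}\psi_{k-1}/\psi_k\le\rho(Y_k)\qquad(1\le k\le j).$$
*Then*

$$\Big(\sum_{k=0}^j\psi_k^2\,\sigma(Y_k)^2\Big)^{1/2}\le c'\Big(\psi_0+\iota\sum_{k=0}^j\psi_k\Big)+C_1\psi_j.\tag{13}$$

**Proof.** Normalize $\psi_0=1$. By compactness, it is enough to prove strict inequality for true orbits $Y_k=y_{kh}$, with $C_1$ independent of $j$.

Let $\ell=\nu(y)$, $w(s)=\sup_{t\ge s}\|\ell_t\|_*$ and $\phi_k=e^{-kh/2}\psi_k$. The sequence $\phi_k$ is nonincreasing, and $\rho(Y_k)=w(kh)/w((k+1)h)$. Define $u=0$ on $(-\infty,0)$ and

$$u=\frac{\phi_k}{w((k+1)h)}\quad\text{on }[kh,(k+1)h),\qquad0\le k\le j,$$

and keep the last value afterwards. The condition $\phi_{k-1}/\phi_k\le\rho(Y_k)$ says that $u$ is nondecreasing, so $u$ is a weight. By the definition of $\sigma$, the left side of (13) is at most $\mathcal A$.

The corresponding function $\varphi$ is at most $\bar\rho\phi_0$ on $(-\infty,0)$, and at most $\bar\rho\phi_k$ on $[kh,(k+1)h)$ for $k\le j$. For $s\ge(j+1)h$ it is at most $C\phi_je^{(j+1)h-s}$, by (3). Hence

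$$\mathcal B\le\bar\rho\Big(\psi_0+\iota\sum_{k=0}^j\psi_k\Big)+Ce^{h/2}\psi_j .$$

The result follows from $\mathcal A\le\kappa^*(y)\mathcal B$ and the choice of $c'$. ∎

*The rule.* Let $M=2C_1$, fix $y^*\in\Gamma$, and let $\delta>0$ be a small number chosen below. The rule makes successive *attempts*. An attempt begins with a *reset*, which places $X_{k_0}$ at $\Phi_{k_0h}(y^*)$ for some index $k_0$, whatever the expense. An error $O(1/n_{k_0})$ in this position is allowed.

For $k\ge k_0$, let $Y_k$ be a point of $\Gamma$ nearest to $X_k$, and write $\rho_k=\rho(Y_k)$ and $\sigma_k=\sigma(Y_k)$. Define the debt $D_k$, the reserve $V_k$ and the payment $P_k$ by

$$D_k=|\langle\nu(Y_k),Z_k\rangle|,\qquad V_k=cb_k-\sum_{k_0\le j<k}P_j,\qquad P_k=\min(D_k,V_k)\,\mathbf 1_{\rho_k>1}.$$

By induction, $0\le V_k\le cb_k$.

If $\rho_k>1$, the supremum that normalizes $\nu(Y_k)$ is attained at some $s\in[0,h]$. Choose $v$ with $\|v\|=1$ and
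$$\langle\nu(Y_k)_s,v\rangle=-\operatorname{sgn}\langle\nu(Y_k),Z_k\rangle .$$
Put $r_m=P_kv$ at an index $m\in I_k$ with $s_m$ nearest to $s$. No other control is used during the attempt.

Let $d_k=(D_k-V_k)/b_k$, so that $d_k\ge-c$. The attempt is abandoned at the first $k$ with $d_k>M$ or $|X_k-Y_k|>\delta$, and a new attempt then begins.

*Late attempts are never abandoned.* We work on the almost sure event given by Lemmas 2.3 and 3.5. We show that the claim holds once $k_0$ exceeds a finite random index. Suppose that neither stopping condition holds at $k_0,\dots,k_1$.

For these indices, $D_k\le(M+c)b_k$ and $R_k\le cb_k$. Since $S$ has codimension one, $|Z_k|\le CD_k$. Apply Lemma 3.5 with $\ell=\nu(Y_k)$, and use the continuity of $\pm\nu$. This gives

$$D_{k+1}\le\rho_k(D_k-P_k)+b_k\big(\sigma_k|\eta_k|+\omega_1(\delta)\big),\tag{14}$$

where $\omega_1$ is deterministic and positive, and $\omega_1(\delta)\to0$ as $\delta\to0$.

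Let $\theta_k=\rho_k$ if $d_k>0$, and $\theta_k=1$ otherwise. In all cases,
$$\rho_k(D_k-P_k)-(V_k-P_k)=\theta_kb_kd_k .$$
We also have $V_{k+1}=V_k-P_k+c(b_{k+1}-b_k)$ and $b_{k+1}/b_k\to e^{h/2}$. So, for large $k_0$,

$$e^{h/2}d_{k+1}\le\theta_kd_k+\sigma_k|\eta_k|-c\iota+2\omega_1(\delta).$$

Multiply by $\psi_k=e^{kh/2}/(\theta_{k_0}\cdots\theta_k)$ and sum from $k_0$ to $k_1$. The terms in $d_k$ telescope. The reset gives $d_{k_0}=-c+o(1)\le-(1+\varepsilon)c'$, and thus $\theta_{k_0}=1$. With $\Psi=\sum_{k=k_0}^{k_1}\psi_k$, we get

$$e^{h/2}\psi_{k_1}d_{k_1+1}\le-(1+\varepsilon)c'\psi_{k_0}+\sum_{k=k_0}^{k_1}\psi_k\sigma_k|\eta_k|-\big(c\iota-2\omega_1(\delta)\big)\Psi.\tag{15}$$

Given $J$, cut $\{k_0,\dots,k_1\}$ just before each index $k>k_0$ in one residue class modulo $J$. Choose the class so that the sum of $\psi_k$ over these indices is at most $\Psi/J$. Each piece has length at most $J$.

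For large $k_0$, Lemma 2.3(i) gives $\sum|\eta_k|^2\le(1+\varepsilon)^2$ on each piece. Also $|Y_{k+1}-\Phi_h(Y_k)|\le C\delta$, so Lemma 3.6 applies to each piece if $\delta$ is small in terms of $J$. Use the Cauchy–Schwarz inequality on each piece, and the bound $\psi_{k-1}\le\bar\rho\psi_k$ at the cuts:

$$\sum_{k=k_0}^{k_1}\psi_k\sigma_k|\eta_k|\le(1+\varepsilon)\Big(c'\psi_{k_0}+C_1\psi_{k_1}+\Big(c'\iota+\frac{c'+C_1\bar\rho}{J}\Big)\Psi\Big).$$

Now fix $J$ large and then $\delta$ small, both deterministic, so that Lemma 3.6 applies and

$$(1+\varepsilon)\Big(c'\iota+\frac{c'+C_1\bar\rho}{J}\Big)+2\omega_1(\delta)\le c\iota .$$

Then (15) gives $d_{k_1+1}\le M$.

By (7), the points $\pi(X_k)$, $k_0\le k\le k_1+1$, form a pseudo-orbit of $\Phi_h$ in $S$. Its jumps, its distances to the $X_k$, and its initial distance to $\Gamma$ are all $O(b_ke^{-kh})$. Since $\Gamma$ attracts within $S$, such a pseudo-orbit stays within $\delta/2$ of $\Gamma$ when $k_0$ is large. Indeed, for each small $\delta''$, some power of $\Phi_h$ maps the $\delta''$-neighborhood of $\Gamma$ in $S$ into the $\delta''/2$-neighborhood. Thus neither stopping condition holds at $k_1+1$, and the claim follows by induction.

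*Conclusion of (i).* Almost surely there are finitely many attempts, and the last one never ends. During it, the jumps of the pseudo-orbit tend to zero. Since $\delta$ is small, $X_k\to\Gamma$, and then $x_n\to\Gamma$ by Lemma 2.3(iii). The payments of the last attempt through block $k$ total at most $cb_k$, and all earlier expenses are finite. So $\kappa\le c$.

*Proof of (ii).* Use the same rule with

$$Y_k=\Phi_{kh}(y^*),\qquad D_k=e^{kh}\|X_k-Y_k\|,$$
$$\rho_k=e^{(1+\lambda)h},\qquad\sigma_k^2=\sigma_\Gamma^2\int_0^he^{2(1+\lambda)(h-s)}e^s\,ds .$$

The payment is made at the first index of the block, in the direction of $Y_k-X_k$. Since $\|G_s(Y_k)\|\le e^{(1+\lambda)(h-s)}$, duality gives $\|K(Y_k)^{1/2}\eta\|\le\sigma_k|\eta|$ for all $\eta$. So (14) follows from (5) by linearizing $\Phi_h$ at $Y_k$.

These values of $\rho_k$ and $\sigma_k$ are those of the equilibrium $0$ of the scalar equation $\dot x=\lambda x$ with noise variance $\sigma_\Gamma^2$. For that equilibrium $\kappa^*=\sigma_\Gamma\chi(\lambda)$, by Lemma 3.1(iii). So (13) holds whenever $c'>\bar\rho\,\sigma_\Gamma\chi(\lambda)$, and the proof that $d_k\le M$ is unchanged. This bound now gives $X_k-Y_k=O(b_ke^{-kh})$ directly, and we conclude as before. ∎

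**Remark 3.7** When there are several unstable directions, the two theorems still identify the order $\sqrt{n\log\log n}$, but we do not determine the constant in general. The bounds do meet at a strict saddle $p$ of a gradient field, when the norm is Euclidean and $Q(p)=\sigma^2I$. The price is then $\sigma\chi(\lambda)$, with $\lambda$ the largest eigenvalue of $DF(p)$. The next section gives another such case.

## 4 Application to cooperative dynamics

A vector field is *cooperative and irreducible* if its Jacobian matrices are irreducible and have nonnegative off-diagonal entries. It is *dissipative* if it has a global attractor. Let $\mathcal E^-$ be the set of equilibria that are not linearly unstable. We use the following result of Hirsch [1999] and Benaïm [2000], in the form given in [Benaïm and Faure, 2012, Theorem 4.2].

**Theorem 4.1** *Let $F$ be cooperative, irreducible and dissipative. There is a countable family of normally hyperbolic repulsive sets with the following property. Every internally chain transitive set either lies in a member of the family, or is an ordered arc, possibly a point, contained in $\mathcal E^-$.*

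The constant $\kappa_0$ does not depend on the repulsive set, however weak its repulsion. One budget therefore works for the whole family.

**Theorem 4.2** *Let $F$ be cooperative, irreducible and dissipative. Almost surely on $\{\sup_n|x_n|<\infty,\ \kappa<\kappa_0\}$, the limit set of $(x_n)_n$ is an ordered arc contained in $\mathcal E^-$.*

**Proof.** On this event, Lemma 2.3(iii) shows that the process, interpolated in the time $\log n$, is a bounded asymptotic pseudotrajectory of $\Phi$. Its limit set is therefore internally chain transitive [Benaïm and Hirsch, 1996]. Apply Theorem 3.2 to each set of the family in Theorem 4.1. ∎

In a cooperative system with positively correlated noise, the most unstable direction is also the noisiest one for a suitable norm. This gives an exact price whatever the number of unstable directions.

**Theorem 4.3** *Let $p$ be a linearly unstable equilibrium such that $DF(p)$ is irreducible with nonnegative off-diagonal entries. Let $\lambda>0$ be its Perron–Frobenius eigenvalue and $\ell$ a positive left eigenvector. Suppose that $Q(p)$ has nonnegative entries and that $\|v\|=\sum_j\ell_j|v_j|$. Then $p$ has price $\chi(\lambda)\sqrt{Q_p(\ell)}$.*

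**Proof.** For $s\ge0$ the matrix $e^{sDF(p)}$ is nonnegative, so $\|e^{sDF(p)}v\|\le e^{\lambda s}\|v\|$. The dual unit ball consists of the vectors $\ell'$ with $|\ell'_j|\le\ell_j$ for all $j$. On it, $Q_p(\ell')\le Q_p(\ell)$. Hence $\|\ell\|_*=1$ and $\sigma_{\{p\}}^2=Q_p(\ell)$, and Theorem 3.3(ii) gives the upper bound.

The vector $\ell$ is normal to the center-stable manifold of $p$. So Theorem 3.2 and Lemma 3.1(iii) give the lower bound. ∎

## 5 Manipulated fictitious play in supermodular games

### 5.1 General settings

There are $N$ players. Player $i$ has actions $A^i=\{1,\dots,m^i\}$ with $m^i\ge2$, mixed strategies $\Delta^i$ and a payoff function $u^i$. Let $\Delta=\prod_i\Delta^i$.

The perturbed best response $\mathbf{br}^i(x)$ is the law of the action maximizing $u^i(\cdot,x^{-i})+\epsilon^i$. As in [Benaïm and Faure, 2012], the shock $\epsilon^i$ has a strictly positive density, and the resulting choice probabilities are $C^1$ functions of the payoffs. The logit rule is an example. All coordinates of $\mathbf{br}$ are bounded below on $\Delta$ by some $\underline p>0$. The zeros of $F(x)=\mathbf{br}(x)-x$ are the *perturbed Nash equilibria* (PNE).

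In round $n+1$, given $\mathcal F_n$, the players independently draw intended actions $\hat a^i_{n+1}$ with laws $\mathbf{br}^i(x_n)$. A manipulator sees them and chooses the actions $a^i_{n+1}$ that are actually played. The state $x_n$ lists the empirical frequencies of the played actions. When $a=\hat a$, this is stochastic fictitious play. In general, (1) holds with

$$U_{n+1}=\delta_{\hat a_{n+1}}-\mathbf{br}(x_n),\qquad r_{n+1}=\delta_{a_{n+1}}-\delta_{\hat a_{n+1}},$$

where $\delta_a$ is the vertex of $\Delta$ associated with $a$.

A linear form on the tangent space of $\Delta$ is a family of functions $\ell^i:A^i\to\mathbb R$, each defined up to a constant. The covariance of the noise is

$$Q_x(\ell)=\sum_i\operatorname{Var}_{\mathbf{br}^i(x)}(\ell^i),$$

which is positive definite. Cut $F$ off away from $\Delta$, and extend $Q$ by projecting onto $\Delta$. Hypothesis 1.1 then holds in the affine hull of $\Delta$.

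Replacing action $\alpha$ of player $i$ by $\alpha'$ costs $\tau^i(\alpha,\alpha')$, where $\tau^i$ is a metric on $A^i$. The *unit tariff* charges $1$ for each altered action. Let $T_n$ be the total paid in the first $n$ rounds, and set

$$\kappa_\tau=\limsup_n\frac{T_n}{\sqrt{2n\log\log n}} .$$

We use the associated transport norm. That is, $\|v\|$ is the least value of $\sum t^i_{\alpha\alpha'}\tau^i(\alpha,\alpha')$ over all representations $v^i=\sum t^i_{\alpha\alpha'}(\delta_{\alpha'}-\delta_\alpha)$ with $t\ge0$. Its dual is

$$\|\ell\|_*=\max_i\ \max_{\alpha\ne\alpha'}\frac{|\ell^i(\alpha')-\ell^i(\alpha)|}{\tau^i(\alpha,\alpha')}.$$

**Proposition 5.1** *For invariant sets $\Gamma\subset\Delta$, Theorems 3.2, 3.3 and 4.3 and Corollary 3.4 hold with manipulations in place of rules and $\kappa_\tau$ in place of $\kappa$.*

**Proof.** The lower bounds follow from $\kappa\le\kappa_\tau$. For the upper bounds, we implement the two moves of Section 3.2.

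A payment is a $\mathcal G_k$-measurable vector of norm $P_k\le cb_k$, due at a $\mathcal G_k$-measurable round of $I_k$. Take an optimal representation $t$ of this vector, and a stretch of $\lceil n_k^{2/3}\rceil$ consecutive rounds of $I_k$ containing that round. During the stretch, change $\lfloor t^i_{\alpha\alpha'}\rfloor$ of player $i$'s intended actions $\alpha$ into $\alpha'$, as far as possible. This costs at most $P_k$.

By Azuma's inequality and the Borel–Cantelli lemma, for large $k$ every action is intended at least $\underline p\,n_k^{2/3}/2$ times during the stretch. As $b_k=o(n_k^{2/3})$, all the changes can then be made. Rounding the payment and spreading it over the stretch alter (5) by $o(b_k)$ only.

For resets, note that each coordinate satisfies $\dot x\ge\underline p-x$ on $\Delta$. So all coordinates are at least $\underline p$ on $\Gamma$. By dictating all actions up to a sufficiently late time $n_{k_0}$, the manipulator can therefore reach any target in $\Gamma$ up to $O(1/n_{k_0})$. ∎

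### 5.2 Strictly supermodular games

The game is *strictly supermodular* if, for every $i$ and $\alpha'>\alpha$, the difference $u^i(\alpha',a^{-i})-u^i(\alpha,a^{-i})$ is strictly increasing in each opponent's action. Hofbauer and Sandholm [2002] showed that $F$ is then cooperative and irreducible in the coordinates $\sum_{\alpha>j}x^i(\alpha)$. The conclusion of Theorem 4.1 thus applies on $\Delta$, as in [Benaïm and Faure, 2012, Section 5.3].

**Theorem 5.2** *Consider a strictly supermodular game with the unit tariff.*

*(i) There is $\kappa_0>0$ such that, for every manipulation, almost surely on $\{\kappa_\tau<\kappa_0\}$ the limit set of $(x_n)_n$ is an ordered arc of PNE that are not linearly unstable.*

*(ii) For every nonempty compact invariant set $\Gamma\subset\Delta$, some manipulation achieves $x_n\to\Gamma$ and $\kappa_\tau\le\sqrt N/2$ almost surely.*

*(iii) Let $\Gamma$ be a hyperbolic PNE or periodic orbit with one unstable direction, and let $i$ be any player. Let $\kappa^i$ be the value of (6) on $\Gamma$ when $\|\ell\|_*$ is replaced by $|\ell^i(m^i)-\ell^i(1)|$. Then $0<\kappa^i<\infty$. If only the actions of player $i$ can be altered, then:*

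- *for every manipulation, $\kappa_\tau\ge\kappa^i$ almost surely on $\{x_n\to\Gamma\}$;*
- *for every $c>\kappa^i$, some manipulation achieves $x_n\to\Gamma$ and $\kappa_\tau\le c$ with positive probability.*

*For a PNE $p$ with unstable eigenvalue $\lambda$ and left eigenvector $\ell$,*

$$\kappa^i=\frac{\big(\sum_j\operatorname{Var}_{p^j}(\ell^j)\big)^{1/2}}{|\ell^i(m^i)-\ell^i(1)|}\ \sqrt{\frac{1+2\lambda}{2+2\lambda}} .$$

**Proof.** Part (i) is proved like Theorem 4.2.

For (ii), if $\|\ell\|_*=1$, then each $\ell^j$ has oscillation at most $1$, and so variance at most $1/4$. Hence $\sigma_\Gamma\chi(L)<\sqrt N/2$. Apply Theorem 3.3(ii) and Proposition 5.1.

For (iii), let $T>0$ be a period of $\Gamma$. A normal vector at $y\in\Gamma$ is a left eigenvector of $D\Phi_T(y)$ for its only eigenvalue of modulus greater than one. In the cumulative coordinates this matrix is positive. By the Perron–Frobenius theorem, every $\ell^j$ is therefore strictly monotone on $A^j$.

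Charge $1$ for altering an action of player $i$, and a large constant for altering any other action. By compactness of $\Gamma$, all normal vectors then satisfy $\|\ell\|_*=|\ell^i(m^i)-\ell^i(1)|$. By Corollary 3.4 and Proposition 5.1, the price of $\Gamma$ for this tariff is $\kappa^i$. This gives the lower bound. Lemma 3.1 gives $0<\kappa^i<\infty$ and the formula for a PNE.

For this tariff, all payments can be made by exchanging actions $1$ and $m^i$ of player $i$. Only the resets involve other players. There are countably many finite histories of play. So there is one after which a newly started attempt has positive conditional probability of succeeding, and that probability depends only on the starting time and state. The same history has positive probability without manipulation, because $\underline p>0$. Player $i$ does nothing until that time, and makes the attempt if this history has occurred. ∎

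**Example 5.3 (Coordination on a network).** Let the actions be $\pm1$, and let
$$u^i(a)=\beta\,a^i\sum_jW_{ij}a^j,$$
where $\beta>1$ and $W$ is irreducible and doubly stochastic with zero diagonal. Under the logit rule with parameter $1$, the mean actions obey $\dot z_i=\tanh(\beta(Wz)_i)-z_i$.

Use the frequencies of the action $+1$ as coordinates. At the uniform PNE $p$ we have $DF(p)=\beta W-I$, $\ell=(1,\dots,1)$ and $Q(p)=I/4$. The unit tariff gives exactly the norm of Theorem 4.3. So the critical number of altered actions for holding play at $p$ is

$$\sqrt{\frac N2\Big(1-\frac1{2\beta}\Big)\,n\log\log n}\,.$$

It depends neither on the network nor on the number of unstable directions. Letting $\beta\to\infty$ on the complete graph shows that the constant $\sqrt N/2$ in Theorem 5.2(ii) is the best one valid for all $N$-player games.

**Example 5.4 (One player makes play cycle).** In Example 5.3, take $N=5$ and $(Wz)_i=z_{i-1}$, with indices modulo $5$. Hopf bifurcations in positive feedback loops of this kind go back to Selgrade [1982].

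Let $\varpi=e^{2\pi\mathrm i/5}$. The eigenvalues at the origin are $\beta\varpi^k-1$, and the pair $k=\pm1$ crosses the imaginary axis at $\beta_0=1/\cos(2\pi/5)$. There are no quadratic terms. Substituting $z_j=\zeta\varpi^j+\bar\zeta\varpi^{-j}$ gives the equation on the center manifold:

$$\dot\zeta=(\beta\varpi^{-1}-1)\zeta-\beta^3\varpi^{-1}|\zeta|^2\zeta+O(|\zeta|^5).$$

The cubic coefficient has negative real part. The eigenvalue with $k=0$ is positive, and those with $k=\pm2$ have negative real part. So for $\beta$ slightly above $\beta_0$ there is a hyperbolic periodic orbit with exactly one unstable direction.

This orbit persists when a small positive constant is added to all off-diagonal entries of $W$, which makes the game strictly supermodular. By Theorem 5.2(iii), any one of the five players can make play converge to the cycle with positive probability, by deviating in $O(\sqrt{n\log\log n})$ of the first $n$ rounds. By Theorem 5.2(i), all five together cannot do so with $o(\sqrt{n\log\log n})$ deviations.

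## 6 Appendix: proof of Lemma 2.3

The vectors $\xi_m=Q(x_{m-1})^{-1/2}U_m$ are martingale differences with conditional covariance $I$ and bounded conditional moments of order $2q$.

### 6.1 An iterated logarithm bound

We first show that, for predictable matrices $H_m$ of norm at most $\delta$,

$$\limsup_n\frac{|\sum_{m\le n}H_m\xi_m|}{\sqrt{2n\log\log n}}\le C\delta\quad\text{almost surely}.\tag{16}$$

By scaling, take $\delta=1$, and consider one coordinate $\zeta_m$ of $H_m\xi_m$. Fix $\gamma$ with $1/(2q)<\gamma<1/2$, and set $\zeta'_m=\zeta_m\mathbf 1_{|\zeta_m|\le m^\gamma}$. By the Borel–Cantelli lemma, $\zeta'_m=\zeta_m$ eventually. The conditional means of the $\zeta'_m$ are $O(m^{-\gamma(2q-1)})$, so their sum up to $n$ is $o(\sqrt n)$.

Freedman [1975] proved the following inequality. If a martingale starts at $0$, has increments bounded by $a$, and has total conditional variance at most $v$, then its maximal absolute value exceeds $t$ with probability at most $2\exp(-t^2/(2v+2at))$.

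Apply this to the centered $\zeta'_m$ up to time $n=2^j$, with $t=2\sqrt{2n\log\log n}$. The resulting bound $j^{-4+o(1)}$ is summable, which proves (16).

### 6.2 Proof of (i) and (ii)

For $m\in I_k$, let $H_m=G_{s_m}(X_k)\,Q(\Phi_{s_m}(X_k))^{1/2}$. These matrices are $\mathcal G_k$-measurable. They and their inverses are uniformly bounded. Define

$$\Sigma_k=\sum_{m\in I_k}H_mH_m^T,\qquad\eta_k=\frac1{\sqrt{2\log k}}\ \Sigma_k^{-1/2}\sum_{m\in I_k}H_m\xi_m .$$

We use the following estimate of Heyde and Brown [1970] and Haeusler [1988]. If the conditional variances of finitely many martingale differences $\zeta_m$ add up to $1$, then the distribution function of their sum is uniformly within
$$C_q\Big(\sum_m\mathbb E|\zeta_m|^{2q}\Big)^{1/(2q+1)}$$
of the standard Gaussian one.

Let $v_k,\dots,v_{k+J}$ be $\mathcal G_k$-measurable vectors with $\sum|v_j|^2=1$. The variable

$$\sum_{j=k}^{k+J}\sqrt{2\log j}\,\langle v_j,\eta_j\rangle\tag{17}$$

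is a sum of this type. Its Lyapunov sum $\sum_m\mathbb E|\zeta_m|^{2q}$ is $O(n_k^{1-q})$, and both facts remain true after conditioning on any event of $\mathcal G_k$. So the conditional distribution function of (17) given $\mathcal G_k$ is Gaussian up to a uniform error that is exponentially small in $k$.

For $t\in[0,1]$, the Gaussian tail at $t\sqrt{2\log k}$ is at least $k^{-t^2}/(C\sqrt{\log k})$. Taking $J=0$ gives (ii).

For a fixed unit vector of $\mathbb R^{d(J+1)}$, the probability that (17) exceeds $(1+\varepsilon)\sqrt{2\log k}$ is summable in $k$. The Borel–Cantelli lemma, applied to arbitrarily fine finite nets of the unit sphere, gives (i).

### 6.3 Proof of (iii)

All estimates below are uniform over the blocks with $|X_k|\le R$ and $R_k\le Rb_k$. Put $\epsilon_k=b_ke^{-kh}$. For $n_k\le n\le n_{k+1}$, set

$$t_n=\sum_{n_k<m\le n}\frac1m,\qquad z_n=\Phi_{t_n}(X_k),\qquad w_n=x_n-z_n .$$

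We have $z_{n+1}-z_n=F(z_n)/(n+1)+O(n^{-2})$. By (16) and the bound on $R_k$, the partial sums of $(U_m+r_m)/m$ within the block are $O(\epsilon_k)$. The discrete Gronwall lemma gives $w_n=O(\epsilon_k)$. Since $t_m=s_m+O(1/n_k)$, the first assertion of (iii) follows.

As $DF$ is uniformly continuous on compact sets,

$$w_{n+1}=D\Phi_{1/(n+1)}(z_n)\,w_n+\frac{U_{n+1}+r_{n+1}}{n+1}+o(\epsilon_k/n).$$

Multiply by $M_{n+1}$, where $M_n=D\Phi_{t_{n_{k+1}}-t_n}(z_n)$, and sum over the block. By the chain rule the terms in $w_n$ telescope. Since $z_{n_{k+1}}=\Phi_h(X_k)+O(1/n_k)$, we obtain

$$X_{k+1}-\Phi_h(X_k)=\sum_{m\in I_k}\frac1mM_m(U_m+r_m)+o(\epsilon_k).$$

Now $e^{(k+1)h}M_m/m=G_{s_m}(X_k)+o(1)$, which gives the control term of (5).

For the noise term, the predictable matrices

$$H'_m=\frac{e^{(k+1)h}}mM_m\,Q(x_{m-1})^{1/2}-H_m$$

tend to zero along the blocks considered. Apply (16) to $H'_m\mathbf 1_{|H'_m|\le\delta}$ for each rational $\delta>0$. This shows that $\sum_{m\in I_k}H'_m\xi_m=o(b_k)$ along these blocks.

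Finally, $\Sigma_k=e^{kh}(K(X_k)+o(1))$ by convergence of Riemann sums, and $\eta_k$ is almost surely bounded by (i). Therefore

$$\sum_{m\in I_k}H_m\xi_m=b_kK(X_k)^{1/2}\eta_k+o(b_k),$$

which proves (5). ∎

## References

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, Lecture Notes in Math. 1709, 1–68.

Benaïm, M. (2000). Convergence with probability one of stochastic approximation algorithms whose average is cooperative. *Nonlinearity* 13, 601–616.

Benaïm, M. and Faure, M. (2012). Stochastic approximation, cooperative dynamics and supermodular games. *Ann. Appl. Probab.* 22, 2133–2164. Statement numbers refer to arXiv:1001.4871.

Benaïm, M. and Hirsch, M. W. (1995). Dynamics of Morse–Smale urn processes. *Ergodic Theory Dynam. Systems* 15, 1005–1030.

Benaïm, M. and Hirsch, M. W. (1996). Asymptotic pseudotrajectories and chain recurrent flows, with applications. *J. Dynam. Differential Equations* 8, 141–176.

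Bergh, J., Burenkov, V. and Persson, L.-E. (1994). Best constants in reversed Hardy's inequalities for quasimonotone functions. *Acta Sci. Math. (Szeged)* 59.

Brandière, O. and Duflo, M. (1996). Les algorithmes stochastiques contournent-ils les pièges ? *Ann. Inst. H. Poincaré Probab. Statist.* 32, 395–427.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* 3, 100–118.

Haeusler, E. (1988). On the rate of convergence in the central limit theorem for martingales with discrete and continuous time. *Ann. Probab.* 16, 275–299.

Heyde, C. C. and Brown, B. M. (1970). On the departure from normality of a certain class of martingales. *Ann. Math. Statist.* 41, 2161–2165.

Hirsch, M. W. (1999). Chain transitive sets for smooth strongly monotone dynamical systems. *Dynam. Contin. Discrete Impuls. Systems* 5, 529–543.

Hofbauer, J. and Sandholm, W. H. (2002). On the global convergence of stochastic fictitious play. *Econometrica* 70, 2265–2294.

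Lichtenstein, D., Linial, N. and Saks, M. (1989). Some extremal problems arising from discrete control processes. *Combinatorica* 9, 269–287.

Ott, E., Grebogi, C. and Yorke, J. A. (1990). Controlling chaos. *Phys. Rev. Lett.* 64, 1196–1199.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18, 698–712.

Raimond, O. and Tarrès, P. (2023). Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978.

Selgrade, J. F. (1982). A Hopf bifurcation in single-loop positive-feedback systems. *Quart. Appl. Math.* 40, 347–351.

Strassen, V. (1964). An invariance principle for the law of the iterated logarithm. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 3, 211–226.
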